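# How Much Bellman Incompleteness Can Exploration Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a function class is realizable but not Bellman complete, off-policy learning is governed by its incompleteness function $\mathcal I(r)$, the largest part of a Bellman error of size at most $r$ that the class cannot capture. We ask which shapes of this function allow efficient learning when the agent must collect its own data.

We show that exploration squares the cost of incompleteness. If incompleteness inflates the Bellman error on the data by some factor, then an optimistic agent pays the square of that factor, and in general no agent can pay less. For convex classes of $d$-dimensional linear predictors with incompleteness factor $\beta$ close to one, the minimax suboptimality after $n$ episodes is $d/((1-\beta)\sqrt n)$, up to logarithmic and horizon factors. Exploration can remain efficient when $\beta=1$, and the boundary is sharp. Polynomially many episodes suffice if $r-\mathcal I(r)\gtrsim r^{p}$ for some $p<3$, whereas exponentially many may be needed if $p=3$.

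## 1 Introduction

Model-free reinforcement learning (RL) algorithms search a function class for a predictor with small Bellman error. When they explore, the predictor also determines the next policy. Its Bellman error must then be small under a distribution that has not been sampled yet.

Realizability of the optimal action value function does not suffice for this purpose, even for linear predictors (Weisz et al., 2021; Wang et al., 2021). The usual remedy is *Bellman completeness*, which asks that the class contain the Bellman backups of its members. When completeness fails, the standard guarantees have an error floor proportional to the inherent Bellman error (Zanette et al., 2020; Jin et al., 2021).

**The shape of incompleteness.** Zanette (2023) showed that this floor can be removed in off-policy learning. He localized the inherent Bellman error to predictors whose Bellman error is at most $r$, and obtained an *incompleteness function* $\mathcal I(r)\le r$. If $\mathcal I(r)\le\beta r$ with $\beta<1$, incompleteness only slows convergence, by a factor $(1-\beta)^{-1/2}$ for convex classes. That work anticipates an extension to exploration. It also suggests that the behavior of $\mathcal I$ near the origin determines the off-policy complexity.

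On a fixed distribution with good coverage, any polynomial gap between $\mathcal I(r)$ and $r$ gives a polynomial sample complexity. We ask whether this remains true for an agent that explores: *how closely can the incompleteness function approach the diagonal before exploration becomes intractable?*

**Contribution.** Let $x_n$ be the statistical error after $n$ episodes, and let $r_n\ge x_n$ be the Bellman error that can be guaranteed on the collected data. We prove that an optimistic algorithm has suboptimality of order
$$
r_n^2/x_n,
$$
up to a dimension factor and the horizon. The amplification $r_n/x_n$ is therefore **squared by exploration**. The bound assumes only realizability, and the algorithm does not know $\mathcal I$.

We then prove that the square is necessary for every algorithm, already for convex classes of linear predictors. The table summarizes the rates, omitting dimension, horizon and logarithmic factors. The rates in its last column cannot be improved.

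| Shape of $\mathcal I$ | Bellman error on the data | Suboptimality with exploration |
|---|---|---|
| $\mathcal I(r)\le\beta r$ | $(1-\beta)^{-1/2}\,n^{-1/2}$ | $(1-\beta)^{-1}\,n^{-1/2}$ |
| $r-\mathcal I(r)\gtrsim r^{2q-1}$, $\ 1<q<2$ | $n^{-1/(2q)}$ | $n^{-(1/q-1/2)}$ |
| $r-\mathcal I(r)\gtrsim r^{2q-1}$, $\ q\ge2$ | $n^{-1/(2q)}$ | constant until $n=e^{\Omega(d)}$ |

In this scale of shapes, exploration is tractable exactly when the guarantee on the data is faster than $n^{-1/4}$. Earlier work is reviewed in Sections 4.3 and 4.4.

## 2 Preliminaries

### 2.1 Notation and Set-up

We consider a Markov decision process (MDP) with discount factor $\gamma\in[0,1)$, initial state $s_0$ and rewards in $[-1,1]$. The state and action spaces are finite, but their sizes do not enter our bounds. The Bellman optimality operator is
$$
(\mathcal Tf)(s,a)=\mathbb E\big[R+\gamma\max_{a'}f(s^+,a')\,\big|\,s,a\big].
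$$
Its fixed point is $f^*$, and the Bellman error of $f$ is $\delta_f=f-\mathcal Tf$.

A policy $\pi$ has value $V^\pi$ at $s_0$ and normalized discounted occupancy measure $d^\pi$. The optimal value is $V^*$, and $\pi_f$ is the greedy policy of $f$, with ties broken by a fixed rule. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The symbol $\lesssim$ hides universal constants.

The agent is given a class $\mathcal F$ of predictors with values in $[-1,1]$.

**Assumption 1 (Realizability).** $f^*\in\mathcal F$.

**Learning by interaction.** In each of $n\ge2$ episodes the agent selects a policy and runs it from $s_0$. After each transition the episode ends with probability $1-\gamma$. The last transition $(s_i,a_i,R_i,s_i^+)$ of episode $i$ thus satisfies $(s_i,a_i)\sim d^{\pi_i}$. At the end the agent returns a policy $\hat\pi$.

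The data of an agent that plays greedy policies follow a distribution in
$$
\mathcal D=\operatorname{conv}\{d^{\pi_f}: f\in\mathcal F\}.
$$

**Complexity of the class.** Let $N$ be the size of a smallest $1/n$-net of $\mathcal F$ in supremum norm. We also use the dimension
$$
D=\sup_{\nu_1,\dots,\nu_n\in\mathcal D}\ \sum_{t=1}^n\ \sup_{h\in\mathcal F-\mathcal F}\frac{\|h\|_{\nu_t}^2}{1+\sum_{i<t}\|h\|_{\nu_i}^2}. \tag{1}
$$
It is a variant of the eluder dimension (Russo & Van Roy, 2013) and of the sequential extrapolation coefficient (Xie et al., 2023). It involves differences of predictors rather than Bellman errors. If $\mathcal F$ lies in a linear space of dimension $d$, then $\ln N$ and $D$ are both $O(d\ln(dn))$; see Appendix C.

### 2.2 Minimax Loss and Optimistic Exploration

The population minimax loss of Antos et al. (2008) is
$$
\mathcal M_\mu(f)=\|\delta_f\|_\mu^2-\inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu^2
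=\sup_{h\in f-\mathcal F}\big\{2\langle h,\delta_f\rangle_\mu-\|h\|_\mu^2\big\}. \tag{2}
$$
We use its empirical counterpart with a smaller quadratic term. Let $\hat\delta_{f,i}=f(s_i,a_i)-R_i-\gamma\max_{a}f(s_i^+,a)$ and
$$
\widehat{\mathcal M}_t(f)=\sup_{h\in f-\mathcal F}\ \sum_{i<t}\Big[2h(s_i,a_i)\,\hat\delta_{f,i}-\tfrac14h(s_i,a_i)^2\Big].
$$
Fix a failure probability $\zeta$, and set $\alpha=c\ln(nN/\zeta)$ for a large universal constant $c$. In episode $t$ the algorithm plays $\pi_t=\pi_{f_t}$, where
$$
f_t\in\operatorname*{argmax}\big\{\max_a f(s_0,a)\ :\ f\in\mathcal F,\ \widehat{\mathcal M}_t(f)\le\alpha\big\}. \tag{3}
$$
We take $\mathcal F$ to be closed, so that the maximum is attained whenever the constraint is feasible. The returned policy $\hat\pi$ is the uniform mixture of the $\pi_t$ with $n/2<t\le n$.

Apart from the coefficient $1/4$, this is the GOLF algorithm of Jin et al. (2021).

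## 3 Local Inherent Bellman Errors under Exploration

We apply the definition of Zanette (2023) to every distribution that the agent may generate.

**Definition 1 (Incompleteness Function).**
$$
\mathcal I(r)=\sup_{\mu\in\mathcal D}\ \sup_{f\in\mathcal F:\ \|\delta_f\|_\mu\le r}\ \inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu .
$$
The inherent Bellman error is $\mathcal I_{\mathcal F}=\sup_r\mathcal I(r)$, and the incompleteness factor is $\beta=\sup_{r>0}\mathcal I(r)/r$.

The choice $g=f$ shows that $\mathcal I(r)\le r$. A Bellman error of size $r$ produces a minimax loss of at least $r^2-\mathcal I(r)^2$. It may go undetected when this quantity falls below the statistical resolution of the data, which motivates the next definition.

**Definition 2 (Critical Radius).** For $x>0$, let $\bar r(x)=\sup\{r\ge0: r^2-\mathcal I(r)^2\le x^2\}$.

The factor $\beta$ equals one for every function that is tangent to the diagonal at the origin. To distinguish among such functions we record their order of contact.

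**Definition 3 (Order of Incompleteness).** Let $q\ge1$ and $\kappa\in(0,1]$. A problem is *$(q,\kappa)$-incomplete* if
$$
r^2-\mathcal I(r)^2\ge\kappa\min\{r,1\}^{2q}\qquad\text{for all }r\ge0 .
$$

For $r\le1$ this says, up to a factor of two, that $r-\mathcal I(r)\ge\kappa r^{2q-1}$. A problem with $\beta<1$ is $(1,1-\beta^2)$-incomplete. Orders $q>1$ allow $\beta=1$.

**Proposition 1 (Behavior of the Critical Radius).** For all $x>0$ we have $\bar r(x)\ge x$. For $\mu\in\mathcal D$ and $f\in\mathcal F$,
$$
\mathcal M_\mu(f)\le x^2\quad\Longrightarrow\quad\|\delta_f\|_\mu\le\bar r(x). \tag{4}
$$
Moreover:

- $\bar r(x)^2\le x^2+\mathcal I_{\mathcal F}^2$;
- $\bar r(x)^2\le x^2/(1-\beta^2)$ if $\beta<1$;
- $\bar r(x)^2\le(x^2/\kappa)^{1/q}$ if the problem is $(q,\kappa)$-incomplete and $x^2<\kappa$.

The proof is in Appendix C.

### 3.1 From the data to the next policy

Implication (4) controls the Bellman error on the distribution $\mu$ that generated the data. Exploration requires control under the next distribution $\nu$.

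Under Bellman completeness $\delta_f$ is a difference of two predictors, so it extrapolates as predictors do. Without completeness it can be a high-dimensional function. The following lemma shows that it still extrapolates, at the price of a second factor $\bar r(x)/x$.

**Lemma 1 (Extrapolation of Bellman Errors).** Let $\mu,\nu\in\mathcal D$, $f\in\mathcal F$, $x>0$ and $C\ge1$. Suppose that every $h\in f-\mathcal F$ satisfies
$$
2\langle h,\delta_f\rangle_\mu-\tfrac12\|h\|_\mu^2\le\tfrac12x^2
\qquad\text{and}\qquad
\|h\|_\nu^2\le C\big(\|h\|_\mu^2+x^2\big). \tag{5}
$$
Then $\|\delta_f\|_\nu\le4\sqrt C\,\bar r(x)^2/x$.

The proof, in Appendix A, considers a mixture that puts a small weight $\lambda$ on $\nu$. This mixture is never sampled. It also gives the intuition for the threshold $q=2$.

Suppose that the Bellman error vanishes under $\mu$ and is of order one under $\nu$. Under the mixture it has size $r\approx\sqrt\lambda$. If $\mu$ covers the predictors, they can capture a component of size only about $\lambda$, so the minimax loss is at most about $\lambda^2\approx r^4$. An incompleteness function with $r^2-\mathcal I(r)^2\gg r^4$ excludes such hidden errors, while one with $r^2-\mathcal I(r)^2\approx r^4$ does not.

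## 4 Error Bounds for Exploration in Bellman-Incomplete MDPs

### 4.1 Upper bound

**Theorem 1 (Error Bound with Exploration).** Let $x_n=\sqrt{12\alpha/n}$. Under Assumption 1, with probability at least $1-\zeta$, algorithm (3) returns a policy with
$$
V^*-V^{\hat\pi}\le\frac{4\sqrt{1+2D}}{1-\gamma}\ \inf_{x\ge x_n}\frac{\bar r(x)^2}{x}. \tag{6}
$$

The proof is in Appendix A. The class need not be convex, and no condition on coverage or on the rank of the Bellman errors is imposed.

Suppose that $\mathcal F$ lies in a linear space of dimension $d$. Up to logarithmic factors, Proposition 1 turns (6) into three bounds:
$$
(1-\gamma)\big(V^*-V^{\hat\pi}\big)\ \lesssim\
\begin{cases}
\dfrac{d}{\sqrt n}+\sqrt d\ \mathcal I_{\mathcal F} & \text{always},\\[3mm]
\dfrac{d}{(1-\beta)\sqrt n} & \text{if }\beta<1,\\[3mm]
\dfrac{(d/\kappa)^{1/q}}{n^{1/q-1/2}} & \text{if $(q,\kappa)$-incomplete, }1\le q<2 .
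\end{cases} \tag{7}
$$
The first uses $x=\max\{x_n,\mathcal I_{\mathcal F}\}$, and the other two use $x=x_n$. The third is trivial when $x_n^2\ge\kappa$. The same algorithm attains all three.

### 4.2 Lower bound

**Theorem 2 (The Square is Necessary).** There are universal constants $c_0,c_1,\kappa_0>0$ with the following property. Let $\gamma\in[\frac12,1)$, $q\in[1,2]$, $\kappa\in(0,\kappa_0]$ and $d\ge c_1\ln(2n)$. There exist a convex class $\mathcal F$ of $d$-dimensional linear predictors and a finite family of MDPs such that:

1. Each MDP is realizable and $(q,\kappa)$-incomplete. If $q=1$, it also satisfies $1-\beta^2\ge\kappa$. These statements hold even if $\mathcal D$ is replaced by the set of all state-action distributions.
2. For every algorithm, some MDP in the family has
$$
\mathbb E\big[V^*-V^{\hat\pi}\big]\ge c_0\min\Big\{1,\ \kappa^{-1/q}\Big(\frac{d^2}{n}\Big)^{1/q-1/2}\Big\}. \tag{8}
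$$

The proof is in Appendix B. For a fixed discount factor, the two theorems describe three regimes.

- **When $q=1$**, the bounds match in $d$, $\beta$ and $n$ up to logarithms. The sample complexity for accuracy $\varepsilon$ scales as $d^2/((1-\beta)^2\varepsilon^2)$.
- **When $1<q<2$**, they match in $\kappa$ and $n$, and differ by a factor $d^{1-1/q}\le\sqrt d$, again up to logarithms. The sample complexity scales as $\varepsilon^{-2q/(2-q)}$, and this exponent diverges as $q\to2$.
- **When $q\ge2$**, constant accuracy may require $e^{\Omega(d)}$ episodes. This is (8) with $q=2$, since a $(2,\kappa)$-incomplete problem is $(q,\kappa)$-incomplete for all larger $q$.

### 4.3 Comparison with existing guarantees

**Exploration with inherent Bellman error.** For linear predictors, Zanette et al. (2020) obtain a guarantee of the form $d/\sqrt n+\sqrt d\,\mathcal I_{\mathcal F}$, with finite horizon and the inherent Bellman error measured in supremum norm. Under realizability the first line of (7) recovers this form. The other two lines tend to zero however large $\mathcal I_{\mathcal F}$ is.

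**Off-policy learning with $\beta<1$.** For convex classes, the off-policy error bound of Zanette (2023) scales as $\sqrt{C/(1-\beta)}$, where $C$ is a concentrability coefficient. A direct analogy would replace $C$ by the dimension and keep the factor $(1-\beta)^{-1/2}$. Theorem 2 shows that such a bound is false. The coefficient $C$ compares *Bellman errors* across distributions, whereas the dimension controls only the coverage of *predictors*. Passing from one to the other costs a further factor of incompleteness.

**Exploration without completeness.** Low Bellman rank (Jiang et al., 2017), bilinear structure (Du et al., 2021) and low Bellman eluder dimension (Jin et al., 2021) give rates of order $n^{-1/2}$ by restricting the dimension of the Bellman errors. Theorem 1 restricts only their alignment with the class. For $q>1$, Theorem 2 rules out any bound of the form $\mathrm{poly}(d)/\sqrt n$. Those conditions therefore cannot cover these problems with parameters polynomial in $d$.

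### 4.4 Further comparison with existing literature

The skeleton of our hard instance is the leaking complete graph of Wang et al. (2021), which builds on Weisz et al. (2021). We add a weak linear signal and a small fee on every move, balanced so that the incompleteness function of a whole convex class can be controlled under all distributions. Rewards made of a linear trend and a hidden bump also appear in the bandit examples of Dong et al. (2021). The information bound uses a Gaussian smoothing argument from Kakade & Ng (2004).

The decision-estimation coefficient (Foster et al., 2021) gives general upper and lower bounds for interactive learning. To our knowledge it has not been related to local inherent Bellman errors. Liu et al. (2023) study linear bandits whose misspecification is proportional to the suboptimality gap, which is a different relative error condition. Weisz et al. (2023) avoid completeness by assuming that the values of all policies are realizable.

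Recent work on computationally efficient exploration assumes linear Bellman completeness (Golowich & Moitra, 2024; Mhammedi et al., 2026). Off-policy analyses without completeness rely on test functions, feature-level coverage or reweighting (Zanette & Wainwright, 2022; Amortila et al., 2026; van der Laan & Kallus, 2026). The ratio $\bar r(x)/x$ is analogous to the measure of ill-posedness in conditional moment models (Chen & Pouzo, 2012).

## 5 Conclusion

Local inherent Bellman errors govern exploration as well as off-policy learning, but their effect is squared. As a result, efficient exploration extends beyond $\beta<1$ and ends when the incompleteness function has cubic contact with the diagonal.

Some questions remain open. Our hard class is a convex subset of a linear space, and we do not know whether the lower bound holds for a full norm ball. For $1<q<2$ the power of $d$ is determined only up to a factor of at most $\sqrt d$. We have not optimized the dependence on the horizon, and we make no claim that (3) can be solved efficiently.

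# Appendix

- Appendix A proves Lemma 1 and Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C contains the remaining technical results.

## A Main Analysis

**Setting up the proof.** Optimism bounds the suboptimality of $\pi_t$ by the Bellman error of $f_t$ under $\nu_t=d^{\pi_t}$. We bound this error with Lemma 1. The first hypothesis of that lemma is supplied by the following result.

**Lemma 2 (Validity of the Test).** With probability at least $1-\zeta$, the following holds for all $t\le n$. The function $f^*$ is feasible in (3), and every feasible $f$ satisfies
$$
\sum_{i<t}\Big[2\langle h,\delta_f\rangle_{\nu_i}-\tfrac12\|h\|_{\nu_i}^2\Big]\le2\alpha\qquad\text{for all }h\in f-\mathcal F .
$$

**Proof of Theorem 1.** We work on the event of Lemma 2. Since $f^*$ is feasible, $V^*\le\max_af_t(s_0,a)$. Telescoping along the greedy policy (Jiang et al., 2017) gives
$$
V^*-V^{\pi_t}\le\max_af_t(s_0,a)-V^{\pi_t}=\frac{\mathbb E_{\nu_t}[\delta_{f_t}]}{1-\gamma}\le\frac{\|\delta_{f_t}\|_{\nu_t}}{1-\gamma}. \tag{9}
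$$

Fix $x\ge x_n$ and $t>n/2$, so that $t-1\ge n/3$. Let $\mu_t=\frac1{t-1}\sum_{i<t}\nu_i\in\mathcal D$. Since $2\alpha/(t-1)\le6\alpha/n\le x^2/2$, Lemma 2 gives the first condition in (5) for $f_t$ and $\mu_t$. In particular $\mathcal M_{\mu_t}(f_t)\le x_n^2$, and (4) gives $\|\delta_{f_t}\|_{\mu_t}\le\bar r(x_n)$. This is the guarantee on the data quoted in the introduction.

Let $\ell_t$ be the $t$-th summand of (1) for the sequence $\nu_1,\dots,\nu_n$. Since $1/(t-1)\le x^2$, the second condition in (5) holds for $\nu_t$ with $C_t=\max\{1,(t-1)\ell_t\}$. Lemma 1 then gives
$$
\|\delta_{f_t}\|_{\nu_t}\le4\sqrt{C_t}\ \bar r(x)^2/x .
$$

There are at least $n/2$ indices $t\in(n/2,n]$, so the average of $C_t$ over them is at most $1+2D$. Averaging (9) and applying Jensen's inequality proves (6). ∎

### A.1 Proof of Lemma 1 (Extrapolation of Bellman Errors)

Let $b=\|\delta_f\|_\nu$. If $b\le x/2$, the claim follows from $\bar r(x)\ge x$. Otherwise set
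$$
\lambda=\frac{x}{4b\sqrt C}\le\frac12,\qquad\mu'=(1-\lambda)\mu+\lambda\nu\in\mathcal D .
$$
Fix $h\in f-\mathcal F$ and let $y=(\|h\|_\mu^2+x^2)^{1/2}$. The first condition in (5) gives
$$
(1-\lambda)\big[2\langle h,\delta_f\rangle_\mu-\|h\|_\mu^2\big]\le\tfrac12x^2-\tfrac14\|h\|_\mu^2=\tfrac34x^2-\tfrac14y^2 .
$$
The second condition and the Cauchy–Schwarz inequality give
$$
\lambda\big[2\langle h,\delta_f\rangle_\nu-\|h\|_\nu^2\big]\le2\lambda b\sqrt C\,y=\tfrac12xy\le\tfrac14x^2+\tfrac14y^2 .
$$
Adding the two displays and using (2) yields $\mathcal M_{\mu'}(f)\le x^2$. By (4),
$$
\bar r(x)^2\ge\|\delta_f\|_{\mu'}^2\ge\lambda b^2=\frac{xb}{4\sqrt C},
$$
which is the claim. ∎

### A.2 Proof of Lemma 2 (Validity of the Test)

We use the following form of Freedman's inequality (Beygelzimer et al., 2011). Let $\xi_i$ be martingale differences with $|\xi_i|\le L$, and let $0<\lambda\le1/L$. With probability at least $1-\zeta'$,
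$$
\sum_i\xi_i\le\lambda\sum_i\mathbb E_i\xi_i^2+\lambda^{-1}\ln(1/\zeta'),
$$
where $\mathbb E_i$ denotes expectation given the past.

Fix $f,g\in\mathcal F$. Put $h=f-g$ and $X_i=2h(s_i,a_i)\hat\delta_{f,i}-\frac14h(s_i,a_i)^2$. Then
$$
\mathbb E_iX_i=2\langle h,\delta_f\rangle_{\nu_i}-\tfrac14\|h\|_{\nu_i}^2 .
$$
Since $|h|\le2$ and $|\hat\delta_{f,i}|\le3$, we have $|X_i|\le6.5\,|h(s_i,a_i)|\le13$. Hence $\mathbb E_iX_i^2\le43\|h\|_{\nu_i}^2$.

Apply Freedman's inequality to $\pm(X_i-\mathbb E_iX_i)$ with $\lambda=1/172$. Take a union bound over $t\le n$ and over pairs $(f,g)$ in the net. Moving $f$ and $g$ by $1/n$ changes each of $X_i$, $\mathbb E_iX_i$ and $\|h\|^2_{\nu_i}$ by $O(1/n)$. Therefore, if $c$ is large enough, with probability at least $1-\zeta$,
$$
\Big|\sum_{i<t}(X_i-\mathbb E_iX_i)\Big|\le\tfrac14\sum_{i<t}\|h\|_{\nu_i}^2+\alpha\qquad\text{for all }t\le n\text{ and }f,g\in\mathcal F .
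$$

For $f=f^*$ we have $\delta_f=0$, so $\sum_{i<t}X_i\le\alpha$ and $f^*$ is feasible. For any feasible $f$ we have $\sum_{i<t}X_i\le\alpha$, and the lower deviation bound gives the stated inequality. ∎

## B Proof of Theorem 2 (The Square is Necessary)

**Proof techniques.** Each MDP hides one goal action among exponentially many. The other actions reveal the goal only through a linear signal of relative strength $\tau$. We show that this signal makes $1-\beta$ at least of order $\tau$, although it supplies information only at a rate of order $\tau^2$.

### B.1 The construction

Let $a=1/100$. Choose unit vectors $z_1,\dots,z_K\in\mathbb R^{d-1}$ with $|\langle z_k,z_l\rangle|\le10^{-4}$ for $k\ne l$. By Hoeffding's inequality for random sign vectors, this is possible with $\ln K\gtrsim d$. If $c_1$ is large enough, then also $K\ge\max\{256,16n^2\}$. Define
$$
u_l(k)=a+(1-a)\langle z_k,z_l\rangle .
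$$
Then $u_l(l)=1$, and $0.99a\le u_l(k)\le1.01a$ for $k\ne l$.

Fix parameters $\epsilon\in(0,1]$ and $\tau\in(0,1/100]$, and let
$$
A(y)=(1-\tau)y-9\tau .
$$

**States and actions.** The states are $s_0$, the indices $1,\dots,K$, and an absorbing state $\perp$. Every state has an action *stop*, which pays zero and leads to $\perp$. Every state $j\ne\perp$ also has the actions $k\in[K]\setminus\{j\}$. We set $u_k(s_0)=a$.

**Dynamics.** There is one MDP for each goal $\star\in[K]$. Action $k$ in state $j$ pays a reward in $\{-1,1\}$, drawn independently of the successor state.

- If $k=\star$, the mean reward is $\epsilon\,u_k(j)A(1)$ and the successor is $\perp$.
- If $k\neq\star$, the mean reward is $\epsilon\,u_k(j)A\big(10\tau u_\star(k)\big)$. The successor is $k$ with probability $(1-\tau)u_k(j)/\gamma\le\frac12$, and $\perp$ otherwise.

**Function class.** For $u:[K]\to\mathbb R$, define
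$$
f_u(j,k)=\epsilon\,u_k(j)\,A(u(k)),\qquad f_u(\cdot,\text{stop})=0 .
$$
Let $\mathcal U=\operatorname{conv}\{0,u_1,\dots,u_K\}$ and $\mathcal F=\{f_u:u\in\mathcal U\}$. This class is convex, is bounded by one, and does not depend on $\star$. Its members are linear in the features $u_k(j)\,(1,z_k)\in\mathbb R^d$.

**Bellman operator.** Substituting the definitions gives $\mathcal Tf_u=f_{Bu}$, where $(Bu)(\star)=1$ and, for $k\ne\star$,
$$
(Bu)(k)=10\tau u_\star(k)+V_u(k),\qquad V_u(k)=\max_{l\ne k}\ u_l(k)\,A(u(l))_+ .
$$
For $u=u_\star$ the maximum is attained at $l=\star$, where it equals $(1-10\tau)u_\star(k)$. Hence $Bu_\star=u_\star$, and $f^*=f_{u_\star}\in\mathcal F$.

The theorem follows from two properties of this family.

**Lemma 3 (Incompleteness of the Family).** Let $c_2=a^3/90$. For every goal, every state-action distribution $\mu$ and every $f\in\mathcal F$, the radius $r=\|\delta_f\|_\mu$ satisfies $r\le\epsilon$ and
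$$
\mathcal M_\mu(f)\ge c_2\max\{\tau r^2,\ r^4/\epsilon^2\}.
$$

**Lemma 4 (Hardness of the Family).** If $\tau\epsilon\sqrt n\le(\ln K)/32$, then for every algorithm there is a goal with $\mathbb E[V^*-V^{\hat\pi}]\ge a\epsilon/4$.

**Putting together the pieces.** Let $\kappa_0=10^{-4}c_2$, and choose
$$
y=\min\Big\{\frac1{100},\frac{\ln K}{32\sqrt n}\Big\},\qquad
\epsilon=\min\big\{1,\ (c_2/\kappa)^{1/q}\,y^{2/q-1}\big\},\qquad\tau=\frac y\epsilon .
$$
If $\epsilon=1$ then $\tau=y\le1/100$. Otherwise $\tau=(\kappa/c_2)^{1/q}y^{2-2/q}\le(\kappa/c_2)^{1/2}\le1/100$. The parameters are therefore admissible.

A maximum dominates every weighted geometric mean, so Lemma 3 gives
$$
\mathcal M_\mu(f)\ge c_2(\tau r^2)^{2-q}(r^4/\epsilon^2)^{q-1}=c_2\,y^{2-q}\epsilon^{-q}\,r^{2q}\ge\kappa r^{2q}.
$$
Thus $\inf_g\|g-\mathcal Tf\|_\mu^2\le r^2-\kappa r^{2q}$. The right side is nondecreasing on $[0,1]$, and $r\le1$. This proves the first part of the theorem.

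Lemma 4 applies because $\tau\epsilon=y$. If $y=1/100$, then $\kappa\le\kappa_0$ forces $\epsilon=1$. Otherwise $y\gtrsim d/\sqrt n$. In both cases $\epsilon$ is at least a universal multiple of the minimum in (8), which proves the second part. ∎

### B.2 Proof of Lemma 3 (Incompleteness of the Family)

Fix $u=\sum_mp_mu_m\in\mathcal U$, with $p_m\ge0$ and $\sum_mp_m\le1$. Let $\rho=u-Bu$. Then $|\rho|\le1$ and $\rho(\star)=u(\star)-1\le0$.

Call $w:[K]\to\mathbb R$ a *step* if $u-w\in\mathcal U$. For a step $w$, the function $h=f_u-f_{u-w}$ belongs to $f_u-\mathcal F$, and
$$
\delta_{f_u}(j,k)=\theta_{jk}\,\rho(k),\qquad h(j,k)=\theta_{jk}\,w(k),\qquad\theta_{jk}=\epsilon(1-\tau)u_k(j)\le\epsilon . \tag{10}
$$
Both functions vanish on the stop action. In particular $r\le\epsilon$. It remains to find steps for which $2w\rho-w^2$ is large at every index.

**Two preliminary facts.** First, for distinct $j,k\in[K]$,
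$$
u(k)-u_j(k)u(j)=\sum_{m\ne j}p_m\big[u_m(k)-u_j(k)u_m(j)\big]\ge0.97a\sum_{m\ne j}p_m . \tag{11}
$$
Hence $V_u(k)\le u(k)$, and so
$$
\rho(k)\ge-10\tau u_\star(k)\ge-\tau\qquad\text{for all }k\ne\star . \tag{12}
$$

Second, let $\omega=\sum_{m\ne\star}p_m$. If $\omega>0$, define
$$
v=\frac1\omega\sum_{m\ne\star}p_m\big(u_m-\tfrac12u_\star\big).
$$
Then $\lambda v$ is a step for every $\lambda\in[0,\omega]$, because it removes weight $\lambda$ from the other indices and adds $\lambda/2$ to $\star$. Moreover,
$$
v(k)\in[a/3,1]\quad\text{for }k\ne\star,\qquad-v(\star)\in[a/3,1]. \tag{13}
$$

**Establishing the quadratic bound.** We claim that there is a step with
$$
w(k)=t_k\,\rho(k),\qquad t_k\in[a^2\tau/6,\ 1],\qquad\text{for all }k\in[K]. \tag{14}
$$
Then $2w\rho-w^2\ge(a^2\tau/6)\rho^2$, and (2) and (10) give
$$
\mathcal M_\mu(f_u)\ge(a^2/6)\,\tau r^2 . \tag{15}
$$

Call an index $j$ *active* if $A(u(j))>0$. Let $l$ be an index with the largest weight $p_l$, and let $\sigma=\sum_{m\ne l}p_m$. Note that $\sum_{m\ne j}p_m\ge\sigma$ for every $j$, so $\omega\ge\sigma$. We distinguish three cases.

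*Case 1: no index is active.* Then $V_u=0$ and $u\le9.1\tau$. Take $w=u-10\tau u_\star$. This equals $\rho$ away from $\star$. At the goal, $\rho(\star)\le w(\star)\le-0.9\tau$. Since $|\rho|\le1$, (14) holds.

*Case 2: some index is active and $\sigma\le2\tau$.* For $j\ne l$ we have $u(j)\le\sigma+1.01a\,p_l\le2\tau+1.01a\,u(l)$. This implies
$$
A(u(j))\le1.01a\,A(u(l)).
$$
Therefore $l$ is active, $V_u(k)=u_l(k)A(u(l))$ for all $k\ne l$, and $V_u(l)\le A(u(l))$. Take
$$
w=u-A(u(l))\,u_l-10\tau u_\star .
$$
This is a step because $A(u(l))\le1-10\tau$, and it equals $\rho$ away from $l$ and $\star$. At those two indices we use the identity $y-A(y)=\tau(y+9)$.

If $l=\star$, then $w(\star)=\tau(u(\star)-1)=\tau\rho(\star)$, as required.

If $l\ne\star$, then
$$
w(l)=\tau(u(l)+9)-10\tau u_\star(l)\ge8\tau,\qquad\rho(l)=w(l)+A(u(l))-V_u(l)\ge w(l).
$$
Also $u(\star)\le2\tau+u(l)u_l(\star)$, so
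$$
w(\star)\le2\tau+\tau(u(l)+9)\,u_l(\star)-10\tau\le-7\tau .
$$
Finally $w(\star)\ge\rho(\star)$, because $u-w\le1$. Thus (14) holds.

*Case 3: some index is active and $\sigma>2\tau$.* Let $k\ne\star$. If $V_u(k)>0$, then $V_u(k)\le u_j(k)(u(j)-9\tau)$ for some $j\ne k$, and (11) gives
$$
\rho(k)\ge0.97a\sigma+9\tau(0.99a)-10\tau(1.01a)\ge a\tau/2 .
$$
If $V_u(k)=0$, then the active index must be $k$ itself. Hence $u(k)>9\tau$, and again $\rho(k)\ge a\tau/2$. At the goal, $-\rho(\star)\ge(1-1.01a)\omega\ge a\tau/2$.

Take $w=(a\tau/2)v$, which is a step because $\omega>2\tau$. By (13) it has the sign of $\rho$ at every index, and $a^2\tau/6\le|w|\le|\rho|\le1$. This completes the proof of (14).

**Establishing the quartic bound.** We claim that for every $\lambda\in[\tau,1]$ there is a step with
$$
2w\rho-w^2\ge\tfrac{2a}3\lambda\rho^2-5\lambda^2\qquad\text{at every index}. \tag{16}
$$

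If $\omega\ge\lambda$, take $w=\lambda v$. By (12) and (13), the signs of $v$ and $\rho$ can disagree only where $|\rho|\le\lambda$. Hence $v\rho\ge\frac a3|\rho|-2\lambda$ everywhere. Since $|w|\le\lambda$ and $|\rho|\le1$, (16) follows.

If $\omega<\lambda$, take $w=\lambda(u-u_\star)$. At the goal $w=\lambda\rho$, so (16) holds there. For $k\ne\star$, use the index $\star$ in the maximum defining $V_u(k)$, together with $A(y)+10\tau\ge y$ for $y\le1$. This gives
$$
\rho(k)\le u(k)-u_\star(k)u(\star)\le\omega<\lambda .
$$
With (12) we obtain $|\rho(k)|\le\lambda$. Since $|w|\le\lambda$, the left side of (16) is at least $-3\lambda^2$, while the right side is at most $-4\lambda^2$. This proves (16).

By (2), (10) and (16),
$$
\mathcal M_\mu(f_u)\ge\tfrac{2a}3\lambda r^2-5\lambda^2\epsilon^2\qquad\text{for all }\lambda\in[\tau,1].
$$
Let $\lambda_*=ar^2/(15\epsilon^2)\le1$. If $\lambda_*\ge\tau$, this display gives $\mathcal M_\mu(f_u)\ge a^2r^4/(45\epsilon^2)$. If $\lambda_*<\tau$, then (15) gives $\mathcal M_\mu(f_u)\ge a^3r^4/(90\epsilon^2)$. Together with (15), this proves the lemma. ∎

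### B.3 Proof of Lemma 4 (Hardness of the Family)

At $s_0$, every action other than $\star$ is suboptimal by at least $\epsilon a(1-10\tau-1.01a)\ge a\epsilon/2$.

Let the algorithm run $\hat\pi$ in one additional episode. Let $E_k$ be the event that action $k$ is taken at some time during these $n+1$ episodes. It suffices to find a goal $\star$ for which $E_\star$ has probability at most $1/2$.

**Removing the goal.** For $z\in\mathbb R^{d-1}$, consider the MDP in which every action $k$ follows the rule for actions other than the goal, with $u_\star(k)$ replaced by $a+(1-a)\langle z_k,z\rangle$ clipped to $[0,1]$. Let $P_z$ be the law of the whole interaction with this MDP.

The MDP with goal $\star$ agrees with the one for $z=z_\star$ until action $\star$ is first taken. The probability that we must bound is therefore $P_{z_\star}(E_\star)$.

Each action in $[K]$ leads to $\perp$ with probability at least $1/2$. Under every $P_z$, the expected total number of such actions is thus at most $2(n+1)\le4n$.

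**Bounding the information.** The MDPs for $z$ and $z'$ have the same transitions. Their mean rewards for action $k$ lie in $[-\frac12,\frac12]$ and differ by at most $\tau\epsilon|\langle z_k,z-z'\rangle|$. For $\{-1,1\}$-valued variables with means $m,m'$ in this interval, the Kullback–Leibler divergence is at most $2(m-m')^2$.

Apply the chain rule under $P_{z_\star}$, and then average over $z\sim\mathcal N(z_\star,\varsigma^2I)$. Since each $z_k$ is a unit vector,
$$
\mathbb E_z\,\mathrm{KL}(P_{z_\star}\|P_z)\le8n\,\tau^2\epsilon^2\varsigma^2 .
$$

Let $Q$ be the mixture of the laws $P_z$ with $z\sim\mathcal N(0,\varsigma^2I)$. It does not depend on $\star$. Compare the product law $\mathcal N(z_\star,\varsigma^2I)\otimes P_{z_\star}$ with the joint law that defines $Q$. The data processing inequality gives
$$
\mathrm{KL}(P_{z_\star}\|Q)\le\frac1{2\varsigma^2}+8n\,\tau^2\epsilon^2\varsigma^2=4\tau\epsilon\sqrt n\le\frac{\ln K}8,
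$$
where we chose $\varsigma^2=1/(4\tau\epsilon\sqrt n)$.

**Concluding.** Let $\bar p=\frac1K\sum_kP_{z_k}(E_k)$ and $\bar q=\frac1K\sum_kQ(E_k)$. The bound on the number of actions gives $\bar q\le4n/K\le K^{-1/2}$. By data processing and convexity of the divergence,
$$
\bar p\,\ln(1/\bar q)-\ln2\le\frac{\ln K}8 .
$$
Since $K\ge256$, we have $\ln2\le(\ln K)/8$, and so $\bar p\le1/2$. Some goal therefore has $P_{z_\star}(E_\star)\le1/2$. ∎

## C Technical Results

### C.1 Proof of Proposition 1 (Behavior of the Critical Radius)

The value $r=x$ is admissible in Definition 2, so $\bar r(x)\ge x$.

For $r=\|\delta_f\|_\mu$, Definition 1 and (2) give $r^2-\mathcal I(r)^2\le\mathcal M_\mu(f)$, which proves (4).

The remaining bounds follow by combining $r^2-\mathcal I(r)^2\le x^2$ with $\mathcal I(r)\le\mathcal I_{\mathcal F}$, with $\mathcal I(r)\le\beta r$, and with Definition 3, respectively. In the last case, $x^2<\kappa$ forces $r<1$. ∎

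### C.2 Complexity of linear predictors

**Lemma 5 (Linear Predictors).** If $\mathcal F$ lies in a linear space of dimension $d$, then $\ln N\le d\ln(3n)$ and $D\le3d\ln(1+4dn)$.

*Proof.* The first bound is the volume estimate for a $1/n$-separated subset of the unit ball of a $d$-dimensional normed space.

The second is the standard elliptical potential argument. Choose an Auerbach basis $\phi=(\phi_1,\dots,\phi_d)$ of the space for the supremum norm. Then $\|\phi(s,a)\|_2^2\le d$, and every $h\in\mathcal F-\mathcal F$ equals $\phi^\top\theta$ with $\|\theta\|_2^2\le4d$.

Let $\Sigma_t=\mathbb E_{\nu_t}[\phi\phi^\top]$ and $\Lambda_t=\frac1{4d}I+\sum_{i<t}\Sigma_i$. The $t$-th summand of (1) is at most
$$
\min\big\{4,\ \lambda_{\max}(\Lambda_t^{-1/2}\Sigma_t\Lambda_t^{-1/2})\big\}\le3\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t},
$$
because $\min\{4,y\}\le3\ln(1+y)$ for $y\ge0$. The sum telescopes, and $\det\Lambda_{n+1}\le(\frac1{4d}+n)^d$ gives the claim. ∎
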